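# Learning to Use a Better Sensor in POMDPs with Linear Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-memory Bellman operator of Cai, Yang and Wang (2022) discards the current observation and regenerates it through a signed bridge function. The regenerated observation could equally come from a different sensor. We therefore ask how many episodes with one sensor are needed to learn a near-optimal policy for a better sensor that is never available in training. For undercomplete POMDPs with linear function approximations of dimension $d$ and horizon $H$, we prove that $\exp(O(dH/\log H))$ episodes suffice, provided that the new sensor has a fixed positive chance of being no more informative than the old one. This rate is attained. For finite sensors attached to a small visible register, we classify all pairs: the minimax sample complexity is $\mathrm{poly}(H)$, $\exp(H/(\log H)^{1+o(1)})$, or $\exp(\Theta(H))$, and one linear program decides which. Learning to use a second reading of any noisy undercomplete sensor falls in the middle class.

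## 1 Introduction

Undercomplete partially observable Markov decision processes (POMDPs), in which the law of the observation determines the law of the state, can be learned from polynomially many episodes (Jin et al., 2020; Cai et al., 2022). These guarantees assume that the agent is deployed with the sensor on which it was trained. Sensors get replaced, however, and one may want a policy for the new sensor before installing it.

The construction of Cai et al. (2022) suggests that this is possible. Their Bellman operator passes from an observation to a signed distribution over states, and then emits a fresh observation from that distribution. Nothing requires the fresh observation to come from the same sensor. The obstacle is exploration. A better sensor helps at every step, so the deployed agent may routinely visit states that the training agent almost never reaches. One would expect this advantage to compound exponentially in $H$.

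In this paper, we show that it often cannot. Suppose that, with probability $\beta>0$ at each step, the new sensor outputs something that the old one could have simulated. Then, at constant accuracy and confidence, a near-optimal policy for the new sensor can be learned from

$$\mathrm{poly}(H,A,d,\gamma)\cdot\exp\Big(O\big(\log(2A)\log(2/\beta)\cdot dH/\log H\big)\Big)$$

episodes with the old one. Here $A$ is the number of actions, $\gamma$ is the norm of the bridge, and the state space may be infinite.

Our lower bounds show that this intermediate rate is real. For example, take a finite undercomplete training sensor with full support and a small visible register. Learning to use the exact state costs $\exp(\Theta(H))$ episodes. If the exact state drops out one percent of the time, the cost is $\exp(\Theta(H/\log H))$.

### 1.1 Related Work

We use the model and the bridge of Cai et al. (2022), who build on Jin et al. (2020). Chen et al. (2022) and Liu et al. (2022) give sharper and more general guarantees, including reward-free ones, for policies that use the training sensor. Spectral methods recover the latent model under assumptions that make exploration unnecessary (Azizzadenesheli et al., 2016). Lee et al. (2023) and Guo et al. (2023) study the direction opposite to ours, where states or extra readings are available only in training. Byrd et al. (2026) transfer across observation spaces using policies based on rewards. For our problem, generic tools such as uniformly random actions (Kearns et al., 1999) give $e^{O(H)}$. We know of no earlier subexponential bound.

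Our comparison of sensors starts from Blackwell (1953), whose separation argument we use. The closest precedent for our main lemma is that error probabilities decay subexponentially in tandem detection networks (Tay et al., 2008). That result concerns passive, independent signals, whereas we compare adaptive controllers with unlimited memory. Our lower bounds use the AND–OR amplification of Moore and Shannon (1956) and Valiant (1984), in the small-width form familiar from the coin problem (Brody and Verbin, 2010). The estimator is the minimum-distance method presented by Devroye and Lugosi (2001).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ is half the $L^1$ distance. Logarithms are natural unless marked. Integrals are with respect to fixed reference measures and are sums on discrete spaces.

## 2 Preliminaries

### 2.1 Reinforcement Learning with Two Sensors

An episode has states $s_1,\dots,s_{H+1}$ and actions $a_1,\dots,a_H$ from a set of size $A\ge2$. The initial density $\mu$ is known. The transition densities $\mathcal T^{\theta^*}_h(\cdot\mid s,a)$ are unknown, with $\theta^*$ in a known class $\Theta$.

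There are two known emission kernels: the *training sensor* $\mathcal E_h(\cdot\mid s)$ and the *deployment sensor* $\mathcal E'_h(\cdot\mid s)$. Let $\Pi$ and $\Pi'$ be the randomized history-dependent policies that use them, respectively. The learner runs policies in $\Pi$ and sees the actions and the observations $o_1,\dots,o_{H+1}$. It must output a policy $\pi'\in\Pi'$ that nearly maximizes

$$J(\theta^*,\pi')=\mathbb E_{\theta^*,\pi'}[R],$$

where $R\in[0,1]$ is a known function of the states, observations and actions of a deployment episode.

Unlike Cai et al. (2022), we take the sensors as known, because training data cannot reveal how an unused sensor responds to the state.

We say that the sensors have **overlap** $\beta\in[0,1]$ if there are Markov kernels $\mathcal G_h$ from training observations to deployment observations such that

$$\mathcal E'_h(\cdot\mid s)\ \ge\ \beta\,(\mathcal G_h\mathcal E_h)(\cdot\mid s)\qquad\text{for all }h,s.\tag{2.1}$$

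Overlap $1$ means that $\mathcal E'$ is a garbling of $\mathcal E$ in Blackwell's sense. A deployment sensor that drops out with probability $\beta$ has overlap $\beta$ with every training sensor.

### 2.2 Linear Function Approximations

The following assumptions are implied by Assumptions 2.1 and 2.2 of Cai et al. (2022), read as including the final observation. They place no restriction on $\mathcal E'$.

**Assumption 2.1.** There are known densities $\psi_1,\dots,\psi_d$ on the state space, with linear span $V$, such that the following hold for all $\theta,h,a$.

(a) The densities $\mu$ and $\mathcal T_h^\theta(\cdot\mid s,a)$ are convex combinations of the $\psi_i$, with coefficients measurable in $s$.

(b) If a policy in $\Pi$ is run and action $a$ is forced at step $h$, then the joint density of $(s_h,o_{h+1})$, as a function of $s_h$, lies in $V$.

Write $(\mathbb O_hf)(o)=\int\mathcal E_h(o\mid s)f(s)\,ds$.

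**Assumption 2.2.** For each $h\in[H+1]$, there is an operator $(Z_hg)(s)=\int z_h(s,o)g(o)\,do$ such that $\sup_o\int|z_h(s,o)|\,ds\le\gamma$ and $Z_h\mathbb O_hf=f$ for all $f\in V$.

Conditions of type (b) are unnecessary when the sensor stays the same (Chen et al., 2022). Here (b) cannot be dropped, as Appendix A shows.

## 3 Algorithm

We first show that training data contain the information needed for another sensor. We then describe how to collect the data.

### 3.1 Regenerating Observations from Another Sensor

Replacing one emission factor in the kernel of the finite-memory Bellman operator gives

$$\mathcal B'_{h,a}(o,\tilde o,o^+)=\iint \mathcal E_{h+1}(o^+\mid s')\,\mathcal T^\theta_h(s'\mid s,a)\,\mathcal E'_h(\tilde o\mid s)\,z_h(s,o)\,ds\,ds'.$$

Suppose $s_h$ has density $f\in V$. Integrating $\mathcal B'_{h,a}$ against $\mathbb O_hf$ then gives the joint density of a *deployment* observation at step $h$ and a training observation at step $h+1$. To learn this object, we recover the joint law of two consecutive states.

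Run $\pi\in\Pi$ under $\theta$ and force $a_h=a$. Let $P^{\theta,\pi}_{h,a}$ be the density of $(s_h,s_{h+1})$, and let $Q^{\theta,\pi}_{h,a}$ be the density of $(o_h,o_{h+1})$.

**Lemma 3.1.** We have $P^{\theta,\pi}_{h,a}=(Z_h\otimes Z_{h+1})Q^{\theta,\pi}_{h,a}$. Moreover, $Q^{\theta,\pi}_{h,a}$ lies in the known space $\mathbb O_hV\otimes\mathbb O_{h+1}V$, whose dimension is at most $d^2$.

### 3.2 Estimation and Exploration

Let $\mathcal C_h$ be the class of sets $\{g>0\}$ with $g$ in this space. Its VC dimension is at most $d^2$. Hence the empirical law $\widehat Q$ of $n$ independent draws from $Q$ satisfies

$$\sup_{B\in\mathcal C_h}|\widehat Q(B)-Q(B)|\le C_0\sqrt{(d^2+\log(1/\delta'))/n}\tag{3.1}$$

with probability at least $1-\delta'$, where $C_0$ is an absolute constant (Devroye and Lugosi, 2001, Chapters 2–4).

Given $\varepsilon,\delta\in(0,1)$ and a level $L\ge0$, set

$$\zeta=\frac{\varepsilon e^{-L}}{8HA},\qquad \xi=\frac{\zeta}{8HAd},\qquad K=\lfloor Hd\log_2(1/\xi)\rfloor+1,$$

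$$n=\Big\lceil 16C_0^2\gamma^4\xi^{-2}\big(d^2+\log(KHA/\delta)\big)\Big\rceil .$$

**Algorithm 1.** Set $\Theta_1=\Theta$. For $k=1,\dots,K$:

1. Look for $\theta,\theta'\in\Theta_k$, $\pi_k\in\Pi$ and $(h,a)$ with $\|P^{\theta,\pi_k}_{h,a}-P^{\theta',\pi_k}_{h,a}\|_1>\zeta$.
2. If there are none, pick any $\hat\theta\in\Theta_k$, return an $(\varepsilon/2)$-optimal deployment policy for $\hat\theta$, and stop.
3. For every $(h,a)$, run $n$ episodes of $\pi_k$ with $a_h=a$ forced. Let $\widehat Q_{h,a}$ be the empirical law of $(o_h,o_{h+1})$.
4. Let $\Theta_{k+1}$ consist of those $\theta\in\Theta_k$ with $|Q^{\theta,\pi_k}_{h,a}(B)-\widehat Q_{h,a}(B)|\le\xi/(4\gamma^2)$ for all $h$, $a$ and $B\in\mathcal C_h$.

If no policy is returned, output an arbitrary one. Like Cai et al. (2022), we count episodes and leave optimization to an oracle.

## 4 Theoretical Results

### 4.1 Sample Efficiency

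**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 uses at most

$$KHAn=\widetilde O\big(\gamma^4d^5A^5H^6(1+L)\,e^{2L}/\varepsilon^2\big)$$

training episodes. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal deployment policy in each of the following cases.

1. The sensors are arbitrary and $L=H\log A+\log(8dH/\varepsilon)$.
2. The sensors have overlap $1$ and $L=\log(8dH/\varepsilon)$.
3. The sensors have overlap $\beta>0$, $H\ge H_0$, $\varepsilon\ge e^{-H^{1/4}}$, and
$$L=16\log(2eA)\log(2/\beta^2)\cdot\frac{dH}{\log H}.\tag{4.1}$$

Here $H_0$ is an absolute constant, and $\widetilde O$ hides logarithms of $d,A,H,1+L,1/\varepsilon,1/\delta$.

The third case is our main upper bound. It requires no mixing or reachability assumption. Section 5 shows that the order $dH/\log H$ cannot be improved.

### 4.2 Proof Sketch

By Assumption 2.1(a), we can generate the true process by first drawing a *label* $i_h\in[d]$ from the mixture coefficients and then drawing $s_h\sim\psi_{i_h}$. For a policy $\pi$ using either sensor, let $q^\pi_h(i)=\mathbb P_{\theta^*,\pi}(i_h=i)$. For $h\in[H]$, define

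$$\ell_h(i)=-\log\sup_{\pi\in\Pi}q^\pi_h(i),\qquad X_h=\ell_h(i_h),$$

$$e_h^\theta(i)=\sum_a\int\psi_i(s)\,\mathrm{TV}\big(\mathcal T_h^\theta(\cdot\mid s,a),\mathcal T^{\theta^*}_h(\cdot\mid s,a)\big)\,ds\ \le A.$$

We call $\ell_h(i)$ the *rarity* of label $i$. It measures how hard the label is to reach with the training sensor. Theorem 4.1 follows from three lemmas.

**Lemma 4.2 (Decomposition).** Let $\pi\in\Pi\cup\Pi'$, $h\in[H]$ and $L\in[0,\infty]$. The laws under $\theta$ and $\theta^*$ of the trajectory up to step $h+1$, including its states, are within total variation

$$\mathbb P_{\theta^*,\pi}\Big(\max_{t\le h}X_t>L\Big)+\sum_{t\le h}\ \sum_{i:\,\ell_t(i)\le L}q_t^\pi(i)\,e_t^\theta(i).$$

**Lemma 4.3 (Accuracy).** With probability at least $1-\delta$, Algorithm 1 stops at its second line, and $e_h^{\hat\theta}(i)\le A\zeta e^{\ell_h(i)}$ for all $h,i$.

**Lemma 4.4 (Reach).** In each case of Theorem 4.1, every $\pi'\in\Pi'$ satisfies

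$$\mathbb P_{\theta^*,\pi'}\Big(\max_{h\in[H]}X_h>L\Big)\le\varepsilon/8 .$$

The third case of Lemma 4.4 carries the main idea. At each step the rarity has only $d$ possible values. Hence a typical level in $[0,L]$ is close to a possible value during only about $dH/L$ steps, which under (4.1) is a small multiple of $\log H$.

With probability at least $H^{-1/4}$, the new sensor gives no advantage during those steps and the agent stays stuck at that level for the rest of the episode. There are far more than $H^{1/4}$ well-separated levels of this kind, so the agent is unlikely to pass all of them.

## 5 Classification of Sensor Pairs

Let $\mathcal E$ and $\mathcal E'$ be sensors on a finite set $\mathcal Y$ of *scenes*, with $|\mathcal Y|\ge2$ and finite alphabets $\mathcal O$ and $\mathcal O'$. Assume that the matrix $\mathcal E$ is injective. Let $\beta^*$ be the largest overlap in (2.1). It is the value of a linear program in the variables $\beta$ and $\beta\mathcal G$.

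Consider POMDPs with $A=|\mathcal Y|+|\mathcal O'|$ actions and states $(y,u)\in\mathcal Y\times[m]$. The scene $y$ is seen through the sensor, and the *register* $u$ is seen exactly in both training and deployment.

Let $N(H,m)$ be the least number of training episodes with which a learner can return a $1/8$-optimal deployment policy with probability at least $3/4$. This must hold for every known initial law and reward, and for all unknown transitions.

In this section, constants depend only on the two sensors and $H$ is sufficiently large.

**Theorem 5.1.** Let $5\le m\le H$.

1. If $\beta^*=1$, then $N(H,m)\le\mathrm{poly}(H)$.
2. If $0<\beta^*<1$, then
$$\frac{H}{\log H\,(\log\log H)^{C}}\ \le\ \log N(H,m)\ \le\ \frac{CmH}{\log H}.$$
If in addition $m\ge C\log\log H$, then
$$\log N(H,m)=\Theta\big(H\min\{1,m/\log H\}\big).$$
3. If $\beta^*=0$, then $\log N(H,m)=\Theta(H)$.

In the middle class, exponential cost thus sets in exactly when the register has on the order of $\log H$ values.

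**Corollary 5.2.** Fix $m\ge5$, and suppose that $\mathcal E$ is noisy, meaning that some observation is possible in two scenes.

(a) If $\mathcal E'$ consists of a fixed number $k\ge2$ of independent readings of $\mathcal E$, then $\log N=H/(\log H)^{1+o(1)}$.

(b) If $\mathcal E'$ shows the scene exactly, then $\log N=\Theta(H)$.

(c) If $\mathcal E$ has full support and $\mathcal E'$ shows the scene exactly, except that it drops out with a fixed probability in $(0,1)$, then $\log N=\Theta(H/\log H)$.

For fixed $m$, we do not determine whether the $\log\log H$ factors in Theorem 5.1 are necessary for some pairs.

## A Example: Assumption 2.1(b) Cannot Be Dropped

Let $H=1$. The first state is a uniform bit that the training sensor does not see. The second state is "win" or "lose" and is seen exactly. Assumptions 2.1(a) and 2.2 hold with $\gamma=1$, using the uniform law on the bit and the two point masses as the basis.

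In one model the agent wins when its binary action equals the bit. In the other it wins when they differ. The training data have the same law in both models. With a deployment sensor that shows the bit, each model has optimal value $1$, while the two values of any policy sum to $1$. Hence no number of episodes suffices.

## B Proof of Lemma 3.1

Drop the indices on $P$ and $Q$. Since $a_h$ is forced, $Q=(\mathbb O_h\otimes\mathbb O_{h+1})P$.

Let $F=(I\otimes\mathbb O_{h+1})P$. Assumption 2.1(b) gives $F(\cdot,o)\in V$, so $(Z_h\otimes I)Q=F$. Assumption 2.1(a) gives $P(s,\cdot)\in V$, so $(I\otimes Z_{h+1})F=P$. This proves the identity.

The same two facts place the sections of $Q$ in its first and second variables in $\mathbb O_hV$ and $\mathbb O_{h+1}V$, respectively. Thus $Q$ lies in their tensor product. ∎

## C Proof of Theorem 4.1

The episode count follows from the choice of parameters. Work on the event of Lemma 4.3. Since $R\in[0,1]$, Lemmas 4.2 and 4.4 give

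$$|J(\hat\theta,\pi')-J(\theta^*,\pi')|\le\varepsilon/8+HA\zeta e^L=\varepsilon/4\qquad\text{for every }\pi'\in\Pi'.$$

An $(\varepsilon/2)$-optimal policy for $\hat\theta$ is therefore $\varepsilon$-optimal for $\theta^*$. ∎

## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.2

Couple the runs under $\theta$ and $\theta^*$. While their states agree, give them the same observations and actions, and couple their next states maximally. Labels refer to the run under $\theta^*$.

Given $i_t=i$, the state $s_t$ has density $\psi_i$. Bounding the contribution of the chosen action by the sum over actions, the probability that $i_t=i$ and the runs first separate at transition $t$ is at most $q_t^\pi(i)e_t^\theta(i)$. Sum this over labels with $\ell_t(i)\le L$. Separation at any other label implies $\max_{t\le h}X_t>L$. ∎

### D.2 Proof of Lemma 4.3

We first record that, for any $\pi\in\Pi$ and $\rho>0$,

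$$\max_a\|P^{\theta,\pi}_{h,a}-P^{\theta^*,\pi}_{h,a}\|_1\le\rho\quad\Longrightarrow\quad\sum_iq^\pi_h(i)e_h^\theta(i)\le A\rho.\tag{D.1}$$

Indeed, let $p^\theta$ and $p^*=\sum_iq_h^\pi(i)\psi_i$ be the two densities of $s_h$. For each action,

$$\|p^*\cdot(\mathcal T^\theta_h-\mathcal T_h^{\theta^*})\|_1\le\|p^*-p^\theta\|_1+\|P^{\theta,\pi}_{h,a}-P^{\theta^*,\pi}_{h,a}\|_1\le2\rho .$$

Halving and summing over actions gives (D.1).

By (3.1) and a union bound, with probability at least $1-\delta$ all empirical laws are accurate to $\xi/(4\gamma^2)$ on $\mathcal C_h$. On this event $\theta^*$ is never eliminated.

If $\theta$ survives round $j$, testing on the set where $Q^{\theta,\pi_j}_{h,a}>Q^{\theta^*,\pi_j}_{h,a}$ shows that these densities are within $\xi/\gamma^2$ in $L^1$. Lemma 3.1 and (D.1) then give

$$q_t^{\pi_j}(i)\,e_t^\theta(i)\le A\xi\qquad\text{for all }t,i.\tag{D.2}$$

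Suppose that round $k$ does not stop. One of the two models found, say $\theta$, has $\|P^{\theta,\pi_k}_{h,a}-P^{\theta^*,\pi_k}_{h,a}\|_1>\zeta/2$. Apply Lemma 4.2 with $L=\infty$, noting that forcing $a_h$ does not change $q_t$ for $t\le h$. This yields a pair $(t,i)$ with

$$q_t^{\pi_k}(i)\,e_t^\theta(i)>\frac{\zeta}{4Hd}=2A\xi .$$

By (D.2) and $e_t^\theta(i)\le A$,

$$q_t^{\pi_k}(i)>2\max\big\{\xi,\ \max_{j<k}q_t^{\pi_j}(i)\big\}.$$

This can happen at most $\log_2(1/\xi)$ times for each of the $Hd$ pairs, so the algorithm stops by round $K$.

When it stops, (D.1) applies to $\hat\theta$ with $\rho=\zeta$ and every $\pi\in\Pi$. Taking the supremum over $\pi$ gives $e^{-\ell_h(i)}e_h^{\hat\theta}(i)\le A\zeta$. ∎

### D.3 Proof of Lemma 4.4

All probabilities are under $\theta^*$ and a fixed deployment policy $\pi'$. By conditioning on its random seed, we may assume that $\pi'$ is deterministic.

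**Cases 1 and 2.** The probability that $\pi'$ plays a given action sequence and reaches label $i$ is at most the probability of reaching $i$ when that sequence is forced. Summing over sequences gives

$$q_h^{\pi'}(i)\le A^{h-1}e^{-\ell_h(i)}.$$

With overlap $1$, the policy $\pi'$ composed with the kernels $\mathcal G_h$ is a training policy, so $q_h^{\pi'}(i)\le e^{-\ell_h(i)}$. A union bound over $(h,i)$ proves both cases. In particular, labels of infinite rarity almost surely do not occur.

We prove Case 3 in four steps.

**Step 1: Bounds on upward moves.** Using (2.1), generate the deployment observations with independent coins $c_h\sim\mathrm{Bernoulli}(\beta)$. If $c_h=1$, draw a training observation and pass it through $\mathcal G_h$. Otherwise, draw from the normalized remainder of $\mathcal E'_h$.

Let $\mathcal F_h$ be generated by all variables of the steps before $h$, together with the label $i_h$. Given $\mathcal F_h$, the state $s_h$ has density $\psi_{i_h}$.

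Consider a training policy that starts at step $h$ from $\psi_i$ and reaches label $j$ at step $h'>h$ with probability $r$. We can run it after any training policy for the first $h-1$ steps, so $e^{-\ell_{h'}(j)}\ge e^{-\ell_h(i)}r$. This has two consequences:

$$\mathbb P(i_{h+1}=j\mid\mathcal F_h)\le A\,e^{X_h-\ell_{h+1}(j)},\tag{D.3}$$

$$\mathbb P(i_{h'}=j\mid\mathcal F_h,\ c_h=\dots=c_{h'-1}=1)\le e^{X_h-\ell_{h'}(j)}.\tag{D.4}$$

For (D.3), sum over the $A$ constant actions. For (D.4), note that once the past and these coins are fixed, the continuation of $\pi'$ is a training policy.

Set $X_0=0$ and let $\mathcal F_0$ be trivial, so that (D.3) also holds for $h=0$. Let $\lambda=\log(16dAH/\varepsilon)$, and call an increment $X_{h+1}-X_h>\lambda$ a *large jump*. By (D.3),

$$\mathbb P(\text{some large jump occurs})\le HdAe^{-\lambda}=\varepsilon/16.\tag{D.5}$$

**Step 2: Each level can trap the agent.** For a level $t\in\mathbb R$, define the deterministic quantities

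$$g_h(t)=\sum_{i=1}^d e^{-|\ell_h(i)-t|},\qquad w_h(t)=\min\{1,2Ag_h(t)\},\qquad W(t)=\sum_{h=1}^Hw_h(t).$$

Call step $h$ *quiet for $t$* if $w_h(t)<1$. At most $W(t)$ steps are not quiet. Put $b=\log(2/\beta^2)$.

We claim that, if $h$ is quiet for $t$, then on the event $\{X_h<t\}$,

$$\mathbb P\big(X_{h'}<t\text{ at all later quiet steps }h'\ \big|\ \mathcal F_h\big)\ge e^{-bW(t)}.\tag{D.6}$$

Let $h<h'$ be successive quiet steps, with $X_h<t$. Then

$$\sum_{j:\,\ell_{h'}(j)\ge t}e^{X_h-\ell_{h'}(j)}=e^{X_h-t}\sum_{j:\,\ell_{h'}(j)\ge t}e^{t-\ell_{h'}(j)}\le g_h(t)\,g_{h'}(t).$$

There are two possibilities.

- Suppose $h'=h+1$. By (D.3), the conditional probability that $X_{h'}\ge t$ is at most $Ag_h(t)g_{h'}(t)\le w_h(t)/2$. So $X_{h'}<t$ with probability at least
$$1-w_h(t)/2\ge2^{-w_h(t)}\ge e^{-bw_h(t)}.$$
- Suppose that $r\ge1$ non-quiet steps lie between $h$ and $h'$. The coins $c_h,\dots,c_{h'-1}$ all equal $1$ with probability $\beta^{r+1}$. Since $g_h(t)g_{h'}(t)\le1/2$, inequality (D.4) shows that $X_{h'}<t$ with probability at least
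$$\beta^{r+1}/2\ge e^{-br}.$$

Multiply these bounds over successive pairs of quiet steps. Each non-quiet step has weight $1$, and no step is charged twice. This proves (D.6).

**Step 3: Many levels have small weight.** We have

$$w_h(t)\le\sum_i\min\{1,2Ae^{-|\ell_h(i)-t|}\},$$

and each summand has integral at most $2\log(2eA)$ over $t$. Therefore

$$\int_{\mathbb R}W(t)\,dt\le2dH\log(2eA).$$

Let $W_0=(\log H)/(4b)$, and call $t$ *good* if $W(t)\le W_0$. For a good level, the right side of (D.6) is at least $H^{-1/4}$. By Markov's inequality and (4.1), the levels that are not good have measure at most $L/2$.

Let $D=(W_0+2)\lambda$. Choose a maximal set $t_1<\dots<t_M$ of good levels in $[2D,L-D]$ with gaps at least $2D$. The intervals of radius $2D$ around them cover all good levels in this range. Hence $4DM\ge L/2-3D$, and so $M\ge L/(8D)-1$.

Since $b\ge\log2$ and $\varepsilon\ge e^{-H^{1/4}}$, the following hold with absolute constants:

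$$W_0+2=O(\log H),\qquad\lambda=O\big(d\log(2eA)H^{1/4}\big),\qquad L=\Omega\big(d\log(2eA)H/\log H\big).$$

For $H\ge H_0$, it follows that

$$M=\Omega\big(H^{3/4}/\log^2H\big).\tag{D.7}$$

**Step 4: The agent must pass every trap.** Let $\tau_j$ be the first step with $X_h\ge t_j-D$. Let $\sigma_j$ be the first step at or after $\tau_j$ that is quiet for $t_j$. These are stopping times, taken to be infinite if no such step exists. Define

$$E_j=\{\sigma_j\le H\text{ and there is no large jump up to step }\sigma_j\}\in\mathcal F_{\sigma_j}.$$

At most $W_0$ steps are not quiet for $t_j$. So on $E_j$ we have $\sigma_j\le\tau_j+W_0$, and

$$X_{\sigma_j}<t_j-D+(W_0+1)\lambda<t_j.\tag{D.8}$$

Now suppose that $X_h\ge t_j+D$ at some step $h$, with no large jump up to $h$. Then $h>W_0$ because $X_0=0$, and $X_{h'}>t_j$ for all integers $h'\in[h-W_0,h]$. One of these steps, say $h^*$, is quiet for $t_j$. Hence $\sigma_j\le h^*$ and $E_j$ holds. By (D.8), $\sigma_j<h^*$. Thus the trapping event in (D.6), started at $\sigma_j$, fails.

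On $E_{j+1}$ this argument applies with $h=\tau_{j+1}$, because $t_{j+1}-D\ge t_j+D$. Using (D.6) at $\sigma_j$ together with (D.8), we obtain

$$\mathbb P(E_{j+1})\le(1-H^{-1/4})\,\mathbb P(E_j).$$

The same argument shows that $E_M$ holds whenever $\max_hX_h>L$ and there is no large jump. By (D.5),

$$\mathbb P\big(\max_hX_h>L\big)\le\frac{\varepsilon}{16}+\exp\big(-(M-1)H^{-1/4}\big).$$

By (D.7), the last term is $\exp(-\Omega(H^{1/2}/\log^2H))$. This is at most $\varepsilon/16$ when $H\ge H_0$ and $\varepsilon\ge e^{-H^{1/4}}$. ∎

## E Proofs for Section 5

### E.1 Two Auxiliary Lemmas

For an observation $o$ of either sensor, let $\mathrm{supp}(o)$ be the set of scenes that can emit it.

**Lemma E.1.** We have $\beta^*>0$ if and only if, for each $o\in\mathcal O$, some $o'\in\mathcal O'$ satisfies $\mathrm{supp}(o)\subseteq\mathrm{supp}(o')$.

*Proof.* If (2.1) holds with $\beta>0$, choose any $o'$ with $\mathcal G(o'\mid o)>0$. Conversely, let $\mathcal G$ send each $o$ to such an $o'$. Then $\mathcal E'$ is positive wherever $\mathcal G\mathcal E$ is, and there are only finitely many entries. ∎

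An *exam* consists of an initial law and transitions for steps $1,\dots,H-1$, after which the register reads "accept" or "reject".

**Lemma E.2.** Suppose that an exam accepts some deployment policy with probability at least $1/2$, and accepts every training policy with probability at most $\rho$. Then $N(H,m)\ge1/(2\rho)$.

*Proof.* Extend the exam to two models, indexed by $j\in\{1,2\}$. In model $j$, the last transition writes "win" in the register exactly when the exam has accepted and $a_H=j$. The reward is the indicator of "win".

Let $v\ge1/2$ be the largest acceptance probability of a deployment policy. Both models have optimal value $v$, while the two values of any policy sum to at most $v$. So no policy is $1/8$-optimal in both.

A learner's runs in the two models can be coupled to agree until an episode is accepted. After $N$ episodes, its output laws are therefore within total variation $N\rho$. Success probability $3/4$ in both models requires $N\rho\ge1/2$. ∎

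### E.2 Proof of Theorem 5.1

**Upper bounds.** Take the point masses as the basis, so that $d=m|\mathcal Y|$. A left inverse of $\mathcal E$ gives a bridge whose norm does not depend on $m$ or $H$. Copying the register preserves overlap. All the upper bounds now follow from Theorem 4.1.

**Lower bound when $\beta^*=0$.** By Lemma E.1, some $U=\mathrm{supp}(o)$ is contained in no $\mathrm{supp}(o')$. At each step, draw a fresh scene uniformly from $U$. The agent must name an element of $U$ different from the scene, and the register records whether it has ever failed.

Every deployment observation excludes an element of $U$, so some deployment policy never fails. A training policy fails at each step with conditional probability at least

$$c=\min_{y\in U}\mathcal E(o\mid y)/|U|>0 .$$

Lemma E.2 applies with $\rho=(1-c)^{H-1}$.

**A one-step test when $\beta^*<1$.** The compact convex set of garblings $\mathcal G\mathcal E$ does not contain $\mathcal E'$. Separation and an affine rescaling give a function $v:\mathcal Y\times\mathcal O'\to[1/3,2/3]$ with

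$$p':=\frac1{|\mathcal Y|}\sum_{y,a}v(y,a)\,\mathcal E'(a\mid y)\ >\ p:=\max_{\mathcal G}\frac1{|\mathcal Y|}\sum_{y,a}v(y,a)\,(\mathcal G\mathcal E)(a\mid y).$$

A *test* draws a fresh uniform scene $y$, receives an action $a\in\mathcal O'$, and is passed with probability $v(y,a)$. Other actions are treated as a fixed element of $\mathcal O'$. The transition uses the outcome to update the register.

The deployment policy that plays its observation passes tests independently with probability $p'$. A training policy passes each test with conditional probability at most $p$. By sequential coupling, a monotone function of its outcomes is true with at most the probability it has on independent $\mathrm{Bernoulli}(p)$ inputs.

**Five register values.** Let $f=1-p$ and $f'=1-p'$, so that $0<f'<f<1$. Apply the read-once formula

$$\mathrm{AND}_{k_4}\circ\mathrm{OR}_{k_3}\circ\mathrm{AND}_{k_2}\circ\mathrm{OR}_{k_1}$$

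to successive tests, where

$$k_3=\lceil\log_2(2H)\rceil,\qquad \kappa=\log(2k_3),\qquad k_1=\Big\lceil\frac{\log(4\kappa)}{\log(f/f')}\Big\rceil,$$

$$k_2=\lceil\kappa f^{-k_1}\rceil,\qquad k_4=\Big\lfloor\frac{H-1}{k_1k_2k_3}\Big\rfloor .$$

The exam idles after the last test.

Transitions may depend on the step, so the position in the formula need not be stored. Given the position, the remaining computation is determined by the highest level whose current gate is already decided, or by the fact that none is. Five register values therefore suffice.

A second-level gate is true in training with probability at most $e^{-k_2f^{k_1}}\le1/(2k_3)$. It is false in deployment with probability at most

$$k_2f'^{\,k_1}\le2\kappa(f'/f)^{k_1}\le1/2.$$

Hence a third-level gate is true in training with probability at most $1/2$, and false in deployment with probability at most $1/(2H)$.

The exam thus accepts the deployment policy with probability at least $1/2$, and $\rho\le2^{-k_4}$. Since $k_1k_2\le(\log\log H)^{O(1)}$, Lemma E.2 gives the first lower bound in part 2.

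**Larger registers.** Let $k=\min\{m-3,\lfloor\log H\rfloor\}$ and $c=(p'-p)^2/2$. A *block* consists of $k$ tests and succeeds if at least $k(p+p')/2$ of them are passed. By Hoeffding's inequality, success in training and failure in deployment each have probability at most $e^{-ck}$.

A *group* consists of $r=\lceil\log(2H)/(ck)\rceil$ blocks and succeeds if any of them does. It has length $kr=O(\log H)$ and fails in deployment with probability at most $1/(2H)$. When $m\ge C\log\log H$, it succeeds in training with probability at most $re^{-ck}\le e^{-ck/2}$.

The exam accepts if all $\lfloor(H-1)/(kr)\rfloor$ groups succeed. Its register holds a count in $\{0,\dots,k\}$, or "group succeeded", or "rejected". This takes $k+3\le m$ values. The deployment policy is accepted with probability at least $1/2$, and

$$\rho\le\exp\big(-\Omega(kH/\log H)\big).$$

Lemma E.2 completes the proof. ∎

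### E.3 Proof of Corollary 5.2

(a) The observation $(o,\dots,o)$ has the same support as $o$, so $\beta^*>0$ by Lemma E.1. Take two scenes that share an observation. Their emission laws are distinct by injectivity, so their Hellinger affinity $\alpha$ lies in $(0,1)$. With $k$ readings, the affinity is $\alpha^k<\alpha$. Garbling cannot decrease affinity, so $\beta^*<1$. Part 2 of Theorem 5.1 applies.

(b) All deployment supports are singletons, while some training support is not. Lemma E.1 gives $\beta^*=0$, and part 3 applies.

(c) Dropout gives $\beta^*>0$, so Theorem 4.1 yields the upper bound.

For the lower bound, let $\eta$ be the dropout probability. Divide time into blocks of length $r=\lceil\log(2H)/\log(1/\eta)\rceil$, with a fresh uniform scene at every step. At each step the agent either waits or guesses the scene. A block is passed if the agent guesses during it and its first guess is correct. The exam accepts if all blocks are passed, which needs three register values.

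The deployment policy that waits for a reading fails a block with probability $\eta^r\le1/(2H)$. In training, full support keeps the posterior probability of every scene above some $c>0$. Each block is therefore passed with conditional probability at most $1-c$.

Lemma E.2 with $\rho=(1-c)^{\lfloor(H-1)/r\rfloor}$ gives $\log N=\Omega(H/\log H)$. ∎
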